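\documentclass[11pt]{amsart}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Si}{\Sigma}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\bn}{\overline{\nabla}}

\begin{document}

\title[Unequal covariance matrices or unequal variances]{On distinguishing unequal covariance matrices from unequal variances in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $k$-sample mean test of Hu, Bai, Wang and Wang allows arbitrary unequal covariance matrices, but its calibration uses only the numbers $\tr(\Si_i\Si_j)$. We ask whether these numbers, or anything else in a small sample, can reveal that the matrices are not all diagonal in a common basis. The answer depends on $k$. For well conditioned $p\times p$ matrices of unknown orientation, the smallest sample size at which this can be revealed is of exact order $p^{1/2}$ for two groups, $p^{1/3}$ for three or four groups, and $1$ for five or more groups. The lower bounds hold at every alternative and rest on two results. First, the trace inner products of the identity and four positive semidefinite matrices form a completely positive matrix. Second, when $n=o(p^{1-2/m})$, the law of the inner products of $n$ normal observations is asymptotically determined, in total variation, by the traces of products of fewer than $m$ covariance matrices.
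\end{abstract}

\maketitle

\section{Introduction.}

Many experiments record thousands of variables on a few subjects who are divided among several treatments. A treatment may change the dependence among the variables as well as their means, so procedures for such data usually allow each group its own covariance matrix. These matrices can differ in two ways. They may share their principal axes and differ only in the variances along them, in which case they are all diagonal in suitable coordinates. Or no such coordinates may exist. In this article we determine when the data first become able to tell the two situations apart.

Let $k\ge2$ be fixed. For $i=1,\dots,k$, let $X_{i1},\dots,X_{in_i}$ be a sample from a $p$-variate population with mean $\mu_i$ and covariance matrix $\Si_i$, and put $n=\sum_in_i$. The hypothesis of interest is the common principal components model of \citet{Flury84}:
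\begin{equation}\label{h}
H_0:\ \Si_i\Si_j=\Si_j\Si_i\ \text{ for all } i,j.
\end{equation}

Our question comes from \citet{HuBWW17}, whose construction we recall. Building on \citet{BaiS96} and \citet{ChenQ10}, they test the equality of the means with
\[
T_n^{(k)}=\sum_{i<j}T_{ij},\qquad T_{ij}=|\bar X_i-\bar X_j|^2-n_i^{-1}\tr S_i-n_j^{-1}\tr S_j,
\]
where $\bar X_i$ and $S_i$ are the sample means and covariance matrices. If the means are equal, then
\[
\Var(T_n^{(k)})=\sum_{i}\frac{2(k-1)^2}{n_i(n_i-1)}\tr(\Si_i^2)+\sum_{i<j}\frac4{n_in_j}\tr(\Si_i\Si_j).
\]
Thus the covariance matrices enter only through the $k\times k$ table $(\tr(\Si_i\Si_j))$. Its entries have ratio-consistent estimators however large $p/n$ is. Does the table retain any evidence that \eqref{h} fails? When it does not, is there evidence anywhere else in the data?

We work with the following model, in which $\|\cdot\|_F$ is the Frobenius norm.
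\begin{itemize}
\item[(a):] $X_{ij}=\mu_i+\Ga_iZ_{ij}$ with $\Ga_i\Ga_i'=\Si_i$. The $Z_{ij}$ are independent, are identically distributed within groups, and have mean zero and identity covariance matrix.
\item[(b):] $\Var(Z_{i1}'AZ_{i1})\le K\|A\|_F^2$ for every $i$ and every square matrix $A$ of matching size.
\end{itemize}
Normal data satisfy (b) with $K=2$. It also holds in the model of \citet{HuBWW17} when the fourth moments are uniformly bounded.

Write $\cB(L)$ for the set of tuples $\Si=(\Si_1,\dots,\Si_k)$ whose eigenvalues all lie in $[1,L]$, and fix $0<\alpha<\beta<1$. For normal data with unknown means, say that a test \emph{detects} $\Si$ if it has level $\alpha$ on all of $H_0$ and power at least $\beta$ at $(O\Si_1O',\dots,O\Si_kO')$ for every orthogonal $O$. Let $n^*(k,p)$ be the smallest common group size at which some test detects some member of $\cB(L)$.

\begin{theorem}\label{main}
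Let $L\ge21$ and $p\ge2$. Up to positive factors depending only on $k,L,\alpha,\beta$,
\[
n^*(k,p)\asymp
\begin{cases}
p^{1/2},&k=2,\\
p^{1/3},&k=3,4,\\
1,&k\ge5.
\end{cases}
\]
The tests attaining these orders remain valid under (a) and (b), with factors that also depend on $K$.
\end{theorem}

\begin{remark}
The quantity $n^*$ concerns the easiest alternative. Its lower bounds therefore say more than minimax bounds: below the threshold no member of $\cB(L)$ is detected, even by a test designed for it. The rotation $O$ expresses that the orientation is not known in advance. One may equivalently omit $O$ and allow only orthogonally invariant tests.
\end{remark}

We first construct the tests. Let $l\ge2$, and let $\psi$ be a real polynomial of degree at most $l$ in noncommuting variables $y_1,\dots,y_k$. Assume that $\psi\ge0$ whenever the $y_i$ are nonnegative numbers. Then $\tr\psi(\Si)\ge0$ under $H_0$. Given $\ep>0$, put
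\[
\eta=\frac{\ep}{2(1+kL^l)},\qquad \psi_\eta=\psi+\eta\Big(1+\sum_iy_i^l\Big).
\]
Let $N=\lfloor\min_in_i/(2l)\rfloor\ge1$. In group $i$, form $l$ disjoint blocks, each consisting of $N$ of the differences $(X_{i,2j-1}-X_{i,2j})/\sqrt2$. Let $S_i^{(h)}$ be the average of the outer products in block $h$. Define $T_\psi$ by replacing each word $y_{i_1}\cdots y_{i_h}$ of $\psi_\eta$ with $\tr(S_{i_1}^{(1)}\cdots S_{i_h}^{(h)})$, and the empty word with $p$.

\begin{theorem}\label{test}
Assume (a) and (b), and reject $H_0$ when $T_\psi<0$. The probability of error is at most $Cp^{1-2/l}/N$ at every point of $H_0$, and at every $\Si\in\cB(L)$ with $\tr\psi(\Si)\le-\ep p$. Here $C$ depends only on $\psi,l,k,K,L,\ep$.
\end{theorem}

For $l=2$ the dimension disappears from the bound. The next result shows that a quadratic $\psi$ is of no use with fewer than five groups. Recall that a matrix is \emph{completely positive} if it is a sum of matrices $uu'$ with $u$ entrywise nonnegative. Put
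\[
\cG(A_1,\dots,A_k)=\big(p^{-1}\tr(A_iA_j)\big)_{i,j=0}^k,\qquad A_0=I_p.
\]

\begin{theorem}\label{four}
If $k\le4$ and $A_1,\dots,A_k$ are positive semidefinite, then $\cG(A_1,\dots,A_k)$ is completely positive.
\end{theorem}

\begin{remark}
The identity has to be included, because $\tr\Si_i$ can be estimated as well. For $k\le3$ the theorem follows from \citet{MaxfieldM62}, who showed that nonnegative positive semidefinite matrices of order at most four are completely positive. For $k=4$ the matrix has order five, and the assertion is false if $A_0$ is allowed to be an arbitrary positive semidefinite matrix \citep{FawziGPRT15,LaurentP15}.
\end{remark}

To pass from polynomial tests to all tests, we compare distributions. Let $X$ be the $p\times n$ matrix of all observations from centered normal populations with covariance matrices $\Si$, and let $\tilde X$ correspond to $\tilde\Si$ with the same group sizes. Denote by $d_n(\Si,\tilde\Si)$ the total variation distance between the laws of $X'X$ and $\tilde X'\tilde X$. Put
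\[
\Delta_l=\max_{i_1,\dots,i_l}\big|\tr(\Si_{i_1}\cdots\Si_{i_l})-\tr(\tilde\Si_{i_1}\cdots\tilde\Si_{i_l})\big|.
\]

\begin{theorem}\label{compare}
For every integer $m\ge3$ there is $C=C(k,L,m)$ such that, for all $\Si,\tilde\Si\in\cB(L)$,
\begin{equation}\label{tv}
d_n(\Si,\tilde\Si)\le C\Big\{\sum_{l=1}^{m-1}\Delta_l\Big(\frac np\Big)^{l/2}+p\Big(\frac np\Big)^{m/2}\Big\}.
\end{equation}
\end{theorem}

From the last two theorems we obtain the following one, which gives the lower bounds in Theorem \ref{main}.

\begin{theorem}\label{diag}
Let $\Si\in\cB(L)$. In each case below there is a tuple $\La$ of diagonal matrices, with diagonal entries in $[1/2,C]$, for which the stated bound holds for all group sizes. Here $C=C(k,L)$.
\begin{itemize}
\item[(i)] If $\cG(\Si_1-I,\dots,\Si_k-I)$ is completely positive, and in particular if $k\le4$, then $d_n(\Si,\La)\le C\sqrt{n^3/p}$.
\item[(ii)] If $k=2$, then $d_n(\Si,\La)\le C(\sqrt{n/p}+n^2/p)$.
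\end{itemize}
\end{theorem}

\begin{remark}
For every $k$, complete positivity decides whether a bounded sample suffices, up to an arbitrarily small shift. Consider a sequence in $\cB(L)$ with $p\to\infty$. If $\cG(\Si)$ tends to a matrix that is not completely positive, a separating hyperplane provides a quadratic $\psi$ for Theorem \ref{test}. If instead $\cG(\Si_1-cI,\dots,\Si_k-cI)$ is completely positive for a fixed $c\in(0,1]$, then Theorem \ref{diag}, applied to $\Si/c$, shows that order $p^{1/3}$ observations are necessary.
\end{remark}

\section{Other tests and an example}

\citet{TsukudaM21} proposed a high dimensional test of \eqref{h} for two normal populations, with sample sizes growing as a power of $p$. It is based on traces of products of four independent Wishart matrices. Our use of split samples is the same as theirs, and the polynomial $\psi_4$ below corresponds to their approach. The exponent $1-2/l$ in Theorem \ref{test} is familiar from the estimation of $\tr(\Si_1^l)$ for a single population; see \citet{KongV17}, who derive a worst case lower bound for that problem from \citet{LiNW14}.

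Theorem \ref{compare} also has predecessors for a single population. \citet{JiangL15} and \citet{BubeckDER16} proved that a white Wishart matrix is approximately Gaussian when $n^3=o(p)$. \citet{BrennanBH22} found the threshold for a general covariance matrix, with the diagonal of $X'X$ removed. \citet{ChetelatW19} discovered the whole sequence of transitions at $n\asymp p^{1-2/m}$ in the white case. Our problem requires several noncommuting matrices and, for $k=2$, a range in which the Gaussian approximation fails. We are not aware of earlier work showing that the sample size needed to refute \eqref{h} changes its order with the number of groups.

One example displays all three orders. For $i$ modulo $5$, let
\[
u_i=\big(\cos\tfrac{2\pi i}5,\ \sin\tfrac{2\pi i}5\big)',\qquad A_i=I_2+20u_iu_i'.
\]
This is the pentagon configuration of \citet{FawziGPRT15}, made positive definite. Let $\Si_i$ be block diagonal with $\lfloor p/2\rfloor$ blocks $A_i$, and with a last diagonal entry $1$ if $p$ is odd. Its eigenvalues are $1$ and $21$. Consider
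\begin{gather*}
\psi_2=\Big(\sum_{i=1}^5y_i\Big)^2-4\sum_{i=1}^5y_iy_{i+2},\\
\psi_3=y_1y_2y_3,\qquad \psi_4=y_1y_2y_1y_2-y_1^2y_2^2 .
\end{gather*}
All three are nonnegative at nonnegative numbers. For $\psi_2$, which is Horn's form, list the variables as $z_1,\dots,z_5$ along the cycle $i\mapsto i+2$, with $z_5$ smallest. Then
\[
\sum_i z_iz_{i+1}\le(z_1+z_3+z_5)(z_2+z_4)\le\frac14\Big(\sum_i z_i\Big)^2.
\]
On the other hand, $\sum_iA_i=55I_2$, $u_i'u_{i+1}=(\sqrt5-1)/4$ and $u_i'u_{i+2}=-(\sqrt5+1)/4$. Therefore
\begin{gather*}
\tr\psi_2(A)=2210-1000\sqrt5<-26,\\
\tr\psi_3(A)=1012-550\sqrt5<-217,\\
\tr\psi_4(A)=-\tfrac12\|A_1A_2-A_2A_1\|_F^2<0 .
\end{gather*}
The extra diagonal entry contributes $5$, $1$ and $0$ respectively. Hence there is an absolute $\ep>0$ such that
\begin{equation}\label{ex}
\tr\psi_l(\Si)\le-\ep p,\qquad l=2,3,4,\quad p\ge2 .
\end{equation}

No two of the $A_i$ commute, and any four indices contain three consecutive ones. Theorems \ref{test} and \ref{diag} thus give the exact orders in Table \ref{tab}. A bounded sample from all five populations refutes \eqref{h}, whereas no bounded sample from four of them can do so as $p\to\infty$. These are statements about orders. We have not optimized the constants or the number $21$.

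\begin{table}[h]
\caption{Sample size needed for detection in the example}\label{tab}
\begin{tabular}{lcc}
\hline
Groups observed&Polynomial&Order of group size\\ \hline
any two&$\psi_4$&$p^{1/2}$\\
three consecutive, or any four&$\psi_3$&$p^{1/3}$\\
all five&$\psi_2$&$1$\\ \hline
\end{tabular}
\end{table}

We can now return to the comparison of means. Suppose that the populations are normal with equal means, that $k\le4$ and that $\Si\in\cB(L)$. The $T_{ij}$ and the variance estimators of \citet{HuBWW17} are functions of $X'X$. By Theorem \ref{diag}, diagonal covariance matrices reproduce their joint law up to $C\sqrt{n^3/p}$ in total variation.

For five groups, even the second moments need not be reproducible. For distinct $i,j,h$,
\begin{gather*}
\Cov(T_{ij},T_{ih})=\frac{2\tr(\Si_i^2)}{n_i(n_i-1)},\\
\Var(T_{ij})=\frac{2\tr(\Si_i^2)}{n_i(n_i-1)}+\frac{2\tr(\Si_j^2)}{n_j(n_j-1)}+\frac{4\tr(\Si_i\Si_j)}{n_in_j}.
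\end{gather*}
So the covariance matrix of $(T_{ij})$ determines $\tr\psi_2(\Si)$. In the example, it cannot arise from commuting covariance matrices of any dimension.

\section{Technical details}

We write $\tau=p^{-1}\tr$, and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive constants that do not depend on $p$, on the group sizes, or on the particular covariance matrices.

\subsection{Proof of Theorem \ref{test}.}
We may assume that $\rho=p^{1-2/l}/N\le1$. Put $\Theta=p+\sum_i\tr(\Si_i^l)$. For $z=(Z_{i1}-Z_{i2})/\sqrt2$, the three terms in
\[
2z'Az=Z_{i1}'AZ_{i1}+Z_{i2}'AZ_{i2}-Z_{i1}'(A+A')Z_{i2}
\]
are uncorrelated. Hence $z$ satisfies (b) with the constant $K'=K/2+1$.

Fix a word $y_{i_1}\cdots y_{i_h}$ with $1\le h\le l$, and write $S_{i_j}^{(j)}=\Ga_{i_j}(I+U_j)\Ga_{i_j}'$. The $U_j$ are independent and centered, and their covariance operators have norm at most $K'/N$. Expanding the trace gives its mean $\tr(\Si_{i_1}\cdots\Si_{i_h})$ plus uncorrelated terms indexed by the nonempty sets $\{j_1<\dots<j_r\}$. Such a term is
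\[
\tr(U_{j_1}B_1\cdots U_{j_r}B_r),\qquad B_s=\Ga_{i_{j_s}}'\Si_{i_{j_s+1}}\cdots\Si_{i_{j_{s+1}-1}}\Ga_{i_{j_{s+1}}},
\]
with positions read cyclically. It is the inner product of $U_{j_1}\otimes\dots\otimes U_{j_r}$ with a fixed tensor of squared norm $\prod_s\|B_s\|_F^2$. By independence, its second moment is at most $(K'/N)^r\prod_s\|B_s\|_F^2$.

Let $d_s\ge1$ be the cyclic gap from $j_s$ to $j_{s+1}$, so that $\sum_sd_s=h$. Then $\|B_s\|_F^2$ is the trace of a product of $2d_s$ covariance matrices. H\"older's inequality for Schatten norms gives
\[
\|B_s\|_F^2\le\max_i\tr(\Si_i^{2d_s})\le\Theta^{2d_s/l}p^{(1-2d_s/l)_+}\le\Theta^{2d_s/l}p^{1-2/l}.
\]
The second moment is therefore at most $(K'\rho)^r\Theta^2$. Summing over sets and words, we get $\Var(T_\psi)\le C\rho\Theta^2$ for all covariance matrices.

Finally, $ET_\psi=\tr\psi(\Si)+\eta\Theta$. Under $H_0$ this is at least $\eta\Theta$. At the stated alternatives $2\eta\Theta\le\ep p$, so it is at most $-\eta\Theta$. Chebyshev's inequality completes the proof. \qed

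\subsection{Proof of Theorem \ref{four}.}
By adding zero matrices, we may assume that $k=4$. A symmetric matrix $\Omega$ is \emph{copositive} if $\xi'\Omega\xi\ge0$ for all $\xi\ge0$. The completely positive cone is dual to the copositive cone. It therefore suffices to prove
\begin{equation}\label{dual}
\sum_{i,j=0}^4\Omega_{ij}\tr(A_iA_j)\ge0
\end{equation}
when $\Omega$ generates an extreme ray of the copositive cone of order five.

By the classification of \citet{Hildebrand12}, such an $\Omega$ is positive semidefinite, or is entrywise nonnegative, or can be brought by a permutation and a positive diagonal congruence to the form
\begin{equation}\label{hild}
\Omega_{ii}=1,\qquad\Omega_{i,i+1}=-\cos\theta_i,\qquad\Omega_{i,i+2}=\cos(\theta_i+\theta_{i+1}).
\end{equation}
Here the indices are modulo $5$, $\theta_i\ge0$ and $\sum_i\theta_i<\pi$. Horn's matrix is the case $\theta=0$.

In the first two cases \eqref{dual} holds because $(\tr(A_iA_j))$ is both positive semidefinite and nonnegative. In the third case, absorb the diagonal factors into the $A_i$ and relabel them. The family \eqref{hild} is invariant under cyclic shifts, so we may suppose that $A_0$ is still a multiple of the identity. If $\xi_0=0$, then
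\begin{equation}\label{square}
\xi'\Omega\xi=\big|\xi_1-e^{\mathrm i\theta_1}\xi_2+e^{\mathrm i(\theta_1+\theta_2)}\xi_3-e^{\mathrm i(\theta_1+\theta_2+\theta_3)}\xi_4\big|^2+2\gamma\xi_1\xi_4,
\end{equation}
where $\gamma=\cos(\theta_4+\theta_0)+\cos(\theta_1+\theta_2+\theta_3)$. The two angles are nonnegative and their sum is less than $\pi$, so $\gamma>0$.

Choose an orthonormal basis in which $A_1-A_4$ is diagonal, and let $\xi^{rs}=((A_0)_{rs},\dots,(A_4)_{rs})'$. The left side of \eqref{dual} equals $\sum_{r,s}(\xi^{rs})'\Omega\xi^{rs}$. If $r=s$, then $\xi^{rs}\ge0$, and the term is nonnegative by copositivity. If $r\ne s$, then $\xi_0^{rs}=0$ and $\xi_1^{rs}=\xi_4^{rs}$, and the term is nonnegative by \eqref{square}. \qed

\subsection{Proof of Theorem \ref{compare}.}
We join each matrix of inner products to a Gaussian matrix by the usual interpolation. The law may move far in total variation along this path. We show that, up to a small error, it is transported by a polynomial vector field that depends only on traces of short products. Transport of two laws by the same field does not increase their distance. The errors are bounded by Malliavin's integration by parts.

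If $n>p/3$, or if $p$ is less than a given constant, the last term of \eqref{tv} is bounded below and there is nothing to prove. So assume that $n\le p/3$ and that $p$ is sufficiently large.

Let $x_1,\dots,x_n$ be the columns of $X$, and let $\Si_{(t)}$ be the covariance matrix of $x_t$. Let $\Pi_i$ be the $n\times n$ diagonal projection onto the indices of group $i$. For a product $M$ of the $\Si_i$, possibly empty, put
\[
R^M=p^{-1/2}(X'MX-EX'MX).
\]
Let $g_{tu}=\tau(\Si_{(t)}\Si_{(u)})\in[1,L^2]$. Let $W$ be a symmetric matrix, independent of $X$, whose entries $W_{tu}\sim N(0,(1+\delta_{tu})g_{tu})$, $t\le u$, are independent. Define
\[
Y=Y_a=aR^I+\sqrt{1-a^2}\,W,\qquad0\le a\le1.
\]
A \emph{test function} is a smooth compactly supported function on the symmetric $n\times n$ matrices. Its gradient $\nabla f=(\nabla_{tu}f)$ is the symmetric matrix defined by $df=\tr(\nabla f\,dY)$.

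A \emph{monomial} $\cM$ is a formal product of traces of words in the letters $\Pi_i$, $Y$, $\nabla$ and $R^M$. We require it to contain at least one $\nabla$ and at most one letter of type $R$. To evaluate $\cM f$, expand the traces in entries and let every $\nabla_{tu}$ act on $f$ alone. For example,
\[
\tr(Y\nabla Y\nabla)f=\sum_{t,u,v,w}Y_{tu}Y_{vw}(\nabla_{uv}\nabla_{wt}f)(Y).
\]
The \emph{weight} of a monomial is
\[
w(\cM)=\#\{\text{letters other than the }\Pi_i\}+2\big(\#\{\text{traces}\}-1\big).
\]
The trace of the empty word equals $n$ and is counted as a trace.

\begin{lemma}\label{bound}
For every fixed monomial $\cM$, all sufficiently large $p$, all $a\in[0,1]$ and all test functions $f$,
\[
|E\cM f|\le Cn^{w(\cM)/2}\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $D$ denote differentiation with respect to $(X,W)$. For a random tensor $V$, let $\|V\|_{r,q}$ be the sum of the $L^q$ norms of the Frobenius norms of $V,DV,\dots,D^rV$. The divergence $\delta$ is defined by $E\langle u,DF\rangle=E\langle\delta u,F\rangle$. We use Meyer's inequality
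\begin{equation}\label{meyer}
\|\delta u\|_{r,q}\le C\|u\|_{r+1,q},\qquad r\ge0,\quad 1<q<\infty.
\end{equation}
For standard Gaussian variables it holds with a constant depending only on $r,q$, also when $F$ takes values in a Hilbert space \citep[Proposition 1.5.7]{Nualart06}. It carries over to $(X,W)$, whose covariance operator has its spectrum in $[1,2L^2]$.

Say that a random matrix $A$ with $n$ columns has \emph{size} $\lambda$ if the following holds for all $r\ge0$ and $q<\infty$, once $p$ is large in terms of $r,q$. There is a random variable $\xi$ with $\|\xi\|_{L^q}\le C$ such that
\[
\sum_{e_1,\dots,e_r}\big|D^rA[e_1,\dots,e_r]v\big|^2\le\lambda^2\xi^2|v|^2\qquad\text{for all }v\in\mathbb R^n,
\]
where each $e_j$ runs through an orthonormal basis of directions. The Leibniz rule and H\"older's inequality then give
\begin{equation}\label{mult}
\|AV\|_{r,q}\le C\lambda\|V\|_{r,2q}
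\end{equation}
for every $V$ with $n$ rows and any number of columns. To compute sizes we use
\begin{equation}\label{units}
\sum_e\|BeB_1\|_F^2=\|B\|_F^2\|B_1\|_F^2,
\end{equation}
where $e$ runs through the matrix units of the appropriate shape.

\emph{Step 1: $R^M$, $W$ and $Y$ have size $\sqrt n$.} For unit vectors $u,v$, the variable $(Xu)'M(Xv)$ is a quadratic form in standard normal variables, whose matrix has rank at most $p$ and norm at most $C$. Bernstein's inequality and $n\le p$ give
\[
P(|u'R^Mv|>y\sqrt n)\le2e^{-cyn},\qquad y\ge1 .
\]
A union bound over two $1/4$-nets, each with at most $9^n$ points, shows that $\|R^M\|/\sqrt n$ has bounded moments. The same argument applies to $\|W\|/\sqrt n$. Since $\|X\|^2\le Lp+\sqrt p\,\|R^I\|$, the moments of $\|X\|/\sqrt p$ are bounded too.

Next, $DR^M[e]=p^{-1/2}(e'MX+X'Me)$. By \eqref{units}, the sums for $r=1$ and $r=2$ are at most $Cn\|X\|^2|v|^2/p$ and $Cn\|M\|_F^2|v|^2/p\le Cn|v|^2$. Higher derivatives vanish. For $W$, the sum for $r=1$ is at most $n|v|^2$, and higher derivatives vanish.

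\emph{Step 2: $J=\sqrt p\,X(X'X)^{-1}$ has size $1$.} Since $\Si_{(t)}\succeq I$, we can represent $X$ as $Z+X_0$, where $Z$ has independent standard normal entries and is independent of $X_0$. Project onto a $(p-n)$-dimensional subspace orthogonal to the columns of $X_0$. This shows that $X'X$ dominates a white Wishart matrix $G$ of order $n$ with $d=p-n$ degrees of freedom. The bound
\[
P(\|G^{-1}\|^{1/2}>t)\le\Big(\frac{e\sqrt d}{(d-n+1)t}\Big)^{d-n+1}
\]
of \citet{ChenD05} yields $P(p\|(X'X)^{-1}\|>y^2)\le(3e/y)^{p/3}$ for $y\ge3e$. Put $X_*=X/\sqrt p$. Every fixed moment of $\|X_*\|$ and of $\|(X_*'X_*)^{-1}\|$ is thus bounded for large $p$.

Now $J=X_*(X_*'X_*)^{-1}$. Its $r$th derivative is a sum of boundedly many terms $\pm p^{-r/2}B_0\hat e_1B_1\cdots\hat e_rB_r$. Here the $\hat e_j$ are the $e_j$ in some order, possibly transposed. Each $B_j$ is a product, possibly empty, of boundedly many factors $X_*$, $X_*'$, $(X_*'X_*)^{-1}$. By \eqref{units}, such a term contributes
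\[
p^{-r}|B_rv|^2\prod_{j<r}\|B_j\|_F^2\le|v|^2\prod_{j\le r}\|B_j\|^2 .
\]
This proves the claim. The same bounds hold for the smooth matrices $X_*(X_*'X_*+sI)^{-1}$, uniformly in $s>0$. Letting $s\downarrow0$ shows that $J$ belongs to the Sobolev spaces in question.

\emph{Step 3: removal of the derivatives.} Let $V$ be a random tensor with $d$ pairs of indices. In $\langle V,\nabla^df\rangle$ we may symmetrize each pair, which does not increase the norms of $V$. For a symmetric matrix $S$, consider the direction
\[
(\dot X,\dot W)=
\begin{cases}
(JS/(2a),\,0),&a^2\ge1/2,\\
(0,\,S/\sqrt{1-a^2}),&a^2<1/2.
\end{cases}
\]
Since $X'J=\sqrt p\,I$, the derivative of $Y$ in this direction is $S$. Applying this linear map to the last pair of indices of $V$ gives a field $u$ with
\[
E\langle V,\nabla^df(Y)\rangle=E\langle u,D(\nabla^{d-1}f(Y))\rangle=E\langle\delta u,\nabla^{d-1}f(Y)\rangle .
\]
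By \eqref{meyer}, \eqref{mult} and Step 2, $\|\delta u\|_{r,q}\le C\|V\|_{r+1,2q}$. After $d$ repetitions,
\begin{equation}\label{ibp}
|E\langle V,\nabla^df(Y)\rangle|\le C\|V\|_{d,2^{d+1}}\|f\|_\infty .
\end{equation}

\emph{Step 4: counting.} Let $B$ be a word without $\nabla$ that has $h$ letters other than the $\Pi_i$. Starting from $\|I_n\|_F=\sqrt n$ and using Step 1 and \eqref{mult}, we find
\[
\|B\|_{r,q}\le Cn^{(h+1)/2},\qquad\|\tr B\|_{r,q}\le Cn^{(h+2)/2}.
\]
Suppose that $\cM$ has $d$ letters $\nabla$, a total of $h$ letters $Y$ or $R^M$, and $b$ traces without $\nabla$. Then $\cM f=\langle V,\nabla^df\rangle$. Up to a permutation of indices, $V$ is the tensor product of the $d$ words lying between cyclically consecutive letters $\nabla$, multiplied by those $b$ traces. The Leibniz rule and H\"older's inequality give $\|V\|_{r,q}\le Cn^{(h+d+2b)/2}$. At least one trace contains $\nabla$, so $h+d+2b\le w(\cM)$. Now apply \eqref{ibp}.
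\end{proof}

\begin{lemma}\label{expand}
There is a finite list of triples $(j,\kappa,\cM)$, depending only on $k$ and $m$, such that for $0\le a<1$ and all test functions $f$,
\begin{equation}\label{expansion}
\frac d{da}Ef(Y_a)=\sum\kappa\,p^{-j/2}E\cM f .
\end{equation}
In each triple, $1\le j\le m-2$ and $w(\cM)\le j+2$. The coefficient $\kappa$ is a polynomial in $a$, the numbers $1/\tau(\Si_i\Si_{i'})$, and the numbers $\tau(\Si_{i_1}\cdots\Si_{i_l})$ with $2\le l\le j+2$. If $j<m-2$, then $\cM$ has exactly one $\nabla$ and no letter of type $R$.
\end{lemma}

\begin{proof}
For a test function $\varphi$, the gradient of $\varphi(Y)$ with respect to $x_u$ is $2ap^{-1/2}\sum_vx_v\nabla_{vu}\varphi$. Gaussian integration by parts in $x_u$ gives
\begin{equation}\label{r1}
E[R^M_{tu}\varphi]=2a\,\tau(M\Si_{(u)}\Si_{(t)})E\nabla_{tu}\varphi+\frac{2a}{\sqrt p}\sum_vE\big[R_{tv}^{M\Si_{(u)}}\nabla_{vu}\varphi\big].
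\end{equation}
Similarly, $E[W_{tu}\varphi]=2\sqrt{1-a^2}\,g_{tu}E\nabla_{tu}\varphi$. Combining this with \eqref{r1} for $M=I$, we obtain both
\begin{equation}\label{r2}
E\nabla_{tu}\varphi=\frac1{2g_{tu}}E[Y_{tu}\varphi]-\frac{a^2}{g_{tu}\sqrt p}\sum_vE\big[R_{tv}^{\Si_{(u)}}\nabla_{vu}\varphi\big]
\end{equation}
and
\begin{equation}\label{start}
\frac d{da}Ef(Y_a)=E\Big\langle R^I-\frac{aW}{\sqrt{1-a^2}},\nabla f\Big\rangle=\frac{2a}{\sqrt p}\sum_iE\tr(R^{\Si_i}\nabla\Pi_i\nabla)f .
\end{equation}
Thus we start with terms of level $j=1$ and weight $3$.

Let $\bn$ denote a gradient that acts on the letters $Y$ as well as on $f$. By the Leibniz rule, an expression containing one $\bn$ equals the same expression with $\nabla$, plus one \emph{contraction} for each letter $Y$. Since $\nabla_{tu}Y_{vw}=(\delta_{tv}\delta_{uw}+\delta_{tw}\delta_{uv})/2$, the contractions are
\begin{align*}
\tr(\bn AYB)&\longmapsto\tfrac12\{\tr A\,\tr B+\tr(AB')\},\\
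\tr(\bn A)\tr(YB)&\longmapsto\tfrac12\{\tr(AB)+\tr(AB')\}.
\end{align*}
Here $B'$ is the reversed word, with $(R^M)'=R^{M'}$. A contraction deletes two letters and adds at most one trace, so it does not increase the weight.

We rewrite the terms with $j<m-2$ by two rules. Before using either rule, insert $I=\sum_i\Pi_i$ on both sides of the chosen letter. In each resulting summand, the matrices $\Si_{(t)}$ and $\Si_{(u)}$ in \eqref{r1} and \eqref{r2} are then fixed.

\emph{Rule 1.} If $\cM$ contains $R^M$, apply \eqref{r1} to that letter, taking for $\varphi$ the rest of $\cM f$. The letter is replaced by a multiple of $\bn$ at level $j$, and by a multiple of $R^{M\Si_i}\bn$ at level $j+1$. Then expand $\bn$.

\emph{Rule 2.} If $\cM$ has no letter of type $R$ and at least two letters $\nabla$, write one of them as $\bn$ minus the contractions. Apply \eqref{r2} to the term with $\bn$. That letter is replaced by a multiple of $Y$ at level $j$, and by a multiple of $R^{\Si_i}\bn$ at level $j+1$. Then expand $\bn$.

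Both rules leave at least one $\nabla$ and at most one letter $R^M$. They preserve the bound $w(\cM)\le j+2$ and the property that $M$ has at most $j$ factors. Hence the coefficients have the stated form. Every new term either has a higher level, or has the same level and has lost its letter of type $R$, or has the same level, no such letter and fewer letters $\nabla$. The process therefore terminates, and the terms to which no rule applies are those described in the lemma.
\end{proof}

We now prove \eqref{tv}. Let $\ep_0$ be the expression in braces there, and let $\tilde Y_a$ be the interpolation for $\tilde\Si$. The terms of \eqref{expansion} with $j<m-2$ add up to $E\langle v_a(Y_a),\nabla f(Y_a)\rangle$, where $v_a(y)$ is a vector field that is polynomial in $(a,y)$. By Lemma \ref{bound}, the other terms are at most
\[
Cp^{-(m-2)/2}n^{m/2}\|f\|_\infty\le C\ep_0\|f\|_\infty .
\]
The same expansion holds for $\tilde Y_a$, with coefficients $\tilde\kappa$ that satisfy $|\kappa-\tilde\kappa|\le Cp^{-1}\sum_{l=2}^{j+2}\Delta_l$. By Lemma \ref{bound}, replacing $\tilde\kappa$ by $\kappa$ in a term with $j<m-2$ costs at most
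\[
C\sum_{l=2}^{j+2}\Delta_l(n/p)^{(j+2)/2}\|f\|_\infty\le C\ep_0\|f\|_\infty .
\]
Let $\nu_a$ be the law of $Y_a$ minus the law of $\tilde Y_a$. We have shown that
\begin{equation}\label{cont}
\Big|\frac d{da}\int f\,d\nu_a-\int\langle v_a,\nabla f\rangle\,d\nu_a\Big|\le C\ep_0\|f\|_\infty .
\end{equation}

Fix a test function $f$ with $|f|\le1$. Take a test function $0\le\chi\le1$ that equals $1$ on the support of $f$ and satisfies $\|\nabla\chi\|_F\le s$. Cut off $v_a$ smoothly outside a ball containing the support of $\chi$. Let $f_a$ be the composition of $f$ with the flow of the resulting field from time $a$ to time $1$. Then $|f_a|\le1$, $f_1=f$, and $\partial_af_a+\langle v_a,\nabla f_a\rangle=0$ on the support of $\chi$. Applying \eqref{cont} to $\chi f_a$ gives
\[
\Big|\frac d{da}\int\chi f_a\,d\nu_a\Big|\le C\ep_0+s\int\|v_a\|_F\,d|\nu_a| .
\]
For fixed $n$ and $p$, the last integral is bounded in $a$. Integrate over $a$, let $s\to0$, and take the supremum over $f$. This yields
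\[
\|\nu_1\|_{TV}\le\|\nu_0\|_{TV}+C\ep_0 .
\]

The variances of the entries of $W$ and $\tilde W$ are bounded above and below, and they differ by at most $2\Delta_2/p$. The Kullback--Leibler divergence is therefore at most $C(n\Delta_2/p)^2$, and Pinsker's inequality gives $\|\nu_0\|_{TV}\le C\ep_0$.

It remains to account for the different centerings. We have
\[
p^{-1/2}(X'X-E\tilde X'\tilde X)=Y_1+\sum_ib_i\Pi_i,\qquad|b_i|\le\Delta_1/\sqrt p .
\]
Apply Lemma \ref{bound} to the monomials $\tr(\Pi_i\nabla)$, which have weight one, and to translates of $f$. It gives
\[
\Big|\frac d{ds}Ef\Big(Y_1+s\sum_ib_i\Pi_i\Big)\Big|\le C\Delta_1\sqrt{n/p}\,\|f\|_\infty .
\]
Integrating over $0\le s\le1$ shows that the shift costs at most $C\ep_0$. This proves \eqref{tv}. \qed

\subsection{Proof of Theorem \ref{diag}.}
Take $m=3$ in case (i) and $m=4$ in case (ii). It suffices to find a finitely supported random vector $\lambda\in[1/2,C]^k$ with
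\begin{equation}\label{match}
E(\lambda_{i_1}\cdots\lambda_{i_l})=\tau(\Si_{i_1}\cdots\Si_{i_l})\qquad\text{for all }l<m .
\end{equation}
Indeed, by Carath\'eodory's theorem we may assume that $\lambda$ has boundedly many atoms. Give each atom an integer multiplicity within $1$ of $p$ times its probability, so that the multiplicities add up to $p$. Let the diagonal of $\La_i$ list the $i$th coordinates of these $p$ points. Then $\Delta_l\le C$ for $l<m$. Theorem \ref{compare}, applied to $2\Si$ and $2\La$, gives the stated bounds for $n\le p$. For $n>p$ they are trivial.

\emph{Case (ii).} Let $(a_r,u_r)$ and $(b_s,v_s)$ be the eigenvalues and orthonormal eigenvectors of $\Si_1$ and $\Si_2$. Let $\lambda=(a_r,b_s)$ with probability $(u_r'v_s)^2/p$. Then $E(\lambda_1^h\lambda_2^j)=\tau(\Si_1^h\Si_2^j)$. Every word of length at most three in two letters is a cyclic shift of a word of this form, so \eqref{match} holds.

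\emph{Case (i).} For $k\le4$ the hypothesis follows from Theorem \ref{four}. By Carath\'eodory's theorem,
\[
\cG(\Si_1-I,\dots,\Si_k-I)=\sum_{r=1}^{r_0}\binom{w_r}{y_r}\binom{w_r}{y_r}',\qquad w_r\ge0,\quad y_r\in[0,\infty)^k,
\]
with $r_0=(k+1)(k+2)/2$. Some $w_r$ may be small or zero, so the points $y_r/w_r$ must be modified before they can serve as atoms.

Put $b=(\tau(\Si_i)-1)_{i\le k}\ge0$ and $Q=(\tau(\Si_i\Si_j)-\tau(\Si_i)\tau(\Si_j))_{i,j\le k}$. Then
\[
\sum_rw_r^2=1,\qquad\sum_rw_ry_r=b,\qquad\sum_r(y_r-w_rb)(y_r-w_rb)'=Q .
\]
If $Q=0$, take $\lambda=\mathbf1+b$. Otherwise write $Q=FF'$ with $F$ of full column rank, and note that $\|F\|\le L\sqrt k$. Each $y_r-w_rb$ lies in the range of $F$. Hence
\[
y_r-w_rb=F\zeta_r,\qquad\sum_rw_r\zeta_r=0,\qquad\sum_r\zeta_r\zeta_r'=I .
\]
In particular, $|\zeta_r|\le1$.

For a small $t>0$, put $s_r=(w_r^2+t^2)^{1/2}$. Let $z=\zeta_r/s_r$ with probability $s_r^2/(1+r_0t^2)$. At the $r$th atom,
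\[
b+Fz=\{y_r+(s_r-w_r)b\}/s_r\ge0 .
\]
Moreover, $|z|\le1/t$, $|Ez|\le r_0t$ and $\|\Cov(z)-I\|\le Ct^2$. The standardized vector $z^*=\Cov(z)^{-1/2}(z-Ez)$ therefore satisfies $|z^*-z|\le Ct$, where $C$ depends only on $k$.

Fix $t=t(k,L)$ so small that $|F(z^*-z)|\le1/2$. Then $\lambda=\mathbf1+b+Fz^*$ lies in $[1/2,C]^k$. It has mean $\mathbf1+b$ and covariance matrix $Q$, which is \eqref{match}. \qed

\subsection{Proof of Theorem \ref{main}.}
For the upper bounds, use the example of Section 2, with $\Si_i=I$ for $i>5$. Apply Theorem \ref{test} and \eqref{ex} with $\psi_4$ if $k=2$, with $\psi_3$ if $k=3,4$, and with $\psi_2$ if $k\ge5$.

The lower bound is trivial for $k\ge5$. Let $k\le4$, and suppose that a test detects $\Si\in\cB(L)$ from a total of $n$ observations. We may assume that $n\le p$. Take $\La$ from Theorem \ref{diag}, and let $X$ and $\tilde X$ be centered normal data for $\Si$ and $\La$. Let $O$ be an independent Haar distributed orthogonal matrix. The test rejects $OX$ with probability at least $\beta$. Every rotation of $\La$ belongs to $H_0$, so it rejects $O\tilde X$ with probability at most $\alpha$.

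Given $X$, the matrix $OX$ has the law of $U(X'X)^{1/2}$, where $U$ is uniform on the $p\times n$ matrices with orthonormal columns. The same is true for $\tilde X$. Hence
\[
\beta-\alpha\le d_n(\Si,\La).
\]
Theorem \ref{diag} now gives $n\ge cp^{1/3}$ for $k\le4$, and $n\ge cp^{1/2}$ for $k=2$. \qed

\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{BaiS96}
Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

\bibitem[Brennan et~al.(2022)]{BrennanBH22}
Brennan, M., Bresler, G. and Huang, B. (2022). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. arXiv:2206.14896.

\bibitem[Bubeck et~al.(2016)]{BubeckDER16}
Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.

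\bibitem[Chen and Dongarra(2005)]{ChenD05}
Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. \emph{SIAM J. Matrix Anal. Appl.} 27, 603--620.

\bibitem[Chen and Qin(2010)]{ChenQ10}
Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

\bibitem[Ch\'etelat and Wells(2019)]{ChetelatW19}
Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47, 2639--2670.

\bibitem[Fawzi et~al.(2015)]{FawziGPRT15}
Fawzi, H., Gouveia, J., Parrilo, P. A., Robinson, R. Z. and Thomas, R. R. (2015). Positive semidefinite rank. \emph{Math. Program.} 153, 133--177.

\bibitem[Flury(1984)]{Flury84}
Flury, B. N. (1984). Common principal components in $k$ groups. \emph{J. Amer. Statist. Assoc.} 79, 892--898.

\bibitem[Hildebrand(2012)]{Hildebrand12}
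Hildebrand, R. (2012). The extreme rays of the $5\times5$ copositive cone. \emph{Linear Algebra Appl.} 437, 1538--1547.

\bibitem[Hu et~al.(2017)]{HuBWW17}
Hu, J., Bai, Z., Wang, C. and Wang, W. (2017). On testing the equality of high dimensional mean vectors with unequal covariance matrices. \emph{Ann. Inst. Statist. Math.} 69, 365--387. arXiv:1406.6569.

\bibitem[Jiang and Li(2015)]{JiangL15}
Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} 28, 804--847.

\bibitem[Kong and Valiant(2017)]{KongV17}
Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.

\bibitem[Laurent and Piovesan(2015)]{LaurentP15}
Laurent, M. and Piovesan, T. (2015). Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. \emph{SIAM J. Optim.} 25, 2461--2493.

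\bibitem[Li et~al.(2014)]{LiNW14}
Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). On sketching matrix norms and the top singular vector. \emph{Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}, 1562--1581.

\bibitem[Maxfield and Minc(1962)]{MaxfieldM62}
Maxfield, J. E. and Minc, H. (1962). On the matrix equation $X'X=A$. \emph{Proc. Edinburgh Math. Soc.} 13, 125--129.

\bibitem[Nualart(2006)]{Nualart06}
Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, Berlin.

\bibitem[Tsukuda and Matsuura(2021)]{TsukudaM21}
Tsukuda, K. and Matsuura, S. (2021). Limit theorem associated with Wishart matrices with application to hypothesis testing for common principal components. \emph{J. Multivariate Anal.} 186, 104822. arXiv:2005.01316.

\end{thebibliography}

\end{document}
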